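\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]

\def\FF{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\chr}{char}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\PGL}{PGL}
\DeclareMathOperator{\id}{id}

\begin{document}
\sloppy
\title{Symmetric Bessmertny{\u\i} realizations and factorization of birational maps into standard Cremona transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric Bessmertny{\u\i} realizability is preserved by linear combinations and by inversion. We ask whether a realizable birational map can be assembled from these two operations in such a way that every step is reversible, and we obtain four results. First, over a perfect field of characteristic not two, every birational map between subvarieties of codimension at least two in $\PP^N$ is a composite of linear maps and standard Cremona involutions. Second, over a perfect field of characteristic two, a birational map between $d$-dimensional subvarieties, with $N\geq d+2$ and $N>2^{d-1}$, is such a composite if and only if it and its inverse have homogeneous symmetric Bessmertny{\u\i} realizations. This criterion has counterexamples whenever $d+2\leq N<2^{d-1}$, but it holds over every field for geometrically reduced subvarieties of codimension at least two that lie in hyperplanes. Third, over any field, we determine which Cremona transformations become degenerations of such composites when two or more idle variables are added. Finally, in characteristic two, we determine the monomial maps in the group generated by the linear maps and the standard involution, which answers a question of Blanc and Hed\'en. The main tools are Hua's identity and an induction on dimension by means of valuations.
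\end{abstract}

\section{Introduction}\label{sec:intro}
Throughout, $\FF$ is a field, $z=(z_1,\ldots,z_N)$ is a tuple of indeterminates, and $\PP^N$ is the projective space over $\FF$ with coordinates $[z_0:\cdots:z_N]$, where $N\geq2$. Subvarieties are closed, irreducible, and reduced. On the chart $z_0=1$, a birational map $g$ of $\PP^N$ has components $g_1,\ldots,g_N\in\FF(z)$ and a nonzero Jacobian $\Jac g=\det[\partial_jg_i]$. The \emph{standard involution} is
\[
\sigma:[z_0:\cdots:z_N]\mapsto[z_0^{-1}:\cdots:z_N^{-1}],
\]
and $G_N(\FF)$ denotes the group generated by $\sigma$ and $\PGL_{N+1}(\FF)$. We need three definitions, the first of which is the scalar case of one in \cite{EOW25}.

\begin{Def}
A rational function $f$ has a \textbf{symmetric Bessmertny{\u\i} realization {\upshape(}SBR{\upshape)}} if $[f]=A_{11}-A_{12}A_{22}^{-1}A_{21}$ for some symmetric block matrix $[A_{ij}]_{i,j=1,2}$, with $\det A_{22}\neq0$, whose entries are polynomials over $\FF$ of degree at most one. If the entries are linear forms, the realization is \textbf{homogeneous {\upshape(}an hSBR{\upshape)}}.
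\end{Def}

\begin{Def}
Let $X,Y\subseteq\PP^N$ be subvarieties. A rational map $\varphi:X\dashrightarrow Y$ \textbf{has an hSBR} if $\varphi=[f_0:\cdots:f_N]$, where each $f_i\in\FF(z_0,\ldots,z_N)$ has an hSBR and a denominator that is not identically zero on $X$, and some $f_i$ is not identically zero on $X$.
\end{Def}

\begin{Def}
A birational map $\varphi:X\dashrightarrow Y$ is \textbf{standard} if it is a composite $X=X_0\dashrightarrow X_1\dashrightarrow\cdots\dashrightarrow X_r=Y$ of restrictions of $\sigma$ and of elements of $\PGL_{N+1}(\FF)$, where $\sigma$ is applied only to subvarieties that lie in no coordinate hyperplane.
\end{Def}

A standard map is thus computed by linear combinations and inversions in $N+1$ registers, and no information is discarded along the way. Such a map and its inverse have hSBRs. Our question is whether the converse holds, and our main result is the following answer.

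\begin{theorem}\label{thm:main}
Let $\varphi:X\dashrightarrow Y$ be a birational map between geometrically reduced subvarieties of $\PP^N$ of dimension $d\leq N-2$. Assume one of the following three conditions: {\upshape(}i{\upshape)} each of $X,Y$ lies in a hyperplane; {\upshape(}ii{\upshape)} $\FF$ is perfect and $\chr(\FF)\neq2$; {\upshape(}iii{\upshape)} $\FF$ is perfect, $\chr(\FF)=2$, and $N>2^{d-1}$. Then the following are equivalent:
\begin{itemize}
\item[$($a$)$] $\varphi$ is standard.
\item[$($b$)$] $\varphi$ is the restriction of an element of $G_N(\FF)$ that is a local isomorphism at the generic point of $X$.
\item[$($c$)$] Both $\varphi$ and $\varphi^{-1}$ have hSBRs.
\end{itemize}
If $\chr(\FF)\neq2$, then {\upshape(}c{\upshape)} always holds.
\end{theorem}

The inequality in (iii) is automatic for $d\leq3$, so the theorem covers all curves, surfaces, and threefolds of codimension at least two over a perfect field. The examples below are justified in Sec.\ \ref{sec:examples}. The first three illustrate the statement.

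\begin{Ex}\label{ex:curves}
If $\FF$ is perfect, then every birational map between two curves in $\PP^3$ is standard.
\end{Ex}

\begin{Ex}\label{ex:pan}
If $\chr(\FF)\neq2$, then every birational map of a linear subspace $\PP^n\subset\PP^{n+2}$ to itself is standard. For $\FF=\mathbb{C}$ and $n=3$ this includes $(z_1,z_2,z_3+1/q)$, where $q=z_1^3+z_2^3+1$, a map that does not belong to $G_3(\mathbb{C})$.
\end{Ex}

\begin{Ex}\label{ex:tau}
If $\chr(\FF)=2$, then the map $(z_1+z_2z_3,z_2,z_3)$ of a linear subspace $\PP^3\subseteq\PP^N$ has no hSBR, and it is not standard for any $N$.
\end{Ex}

The next two examples show that the hypotheses in (ii) and (iii) are needed. In particular, the exponential bound in (iii) is the right one, except possibly for the single value $N=2^{d-1}$ (with $d\geq4$), which we do not decide.

\begin{Ex}\label{ex:sharp}
If $\FF$ is perfect, $\chr(\FF)=2$, and $d+2\leq N<2^{d-1}$, then some birational map between $d$-dimensional rational subvarieties of $\PP^N$ satisfies {\upshape(}c{\upshape)} but not {\upshape(}b{\upshape)}.
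\end{Ex}

\begin{Ex}\label{ex:imperfect}
If $\FF=\FF_p(\alpha_1,\alpha_2,\alpha_3)$, with $p$ odd and the $\alpha_i$ indeterminates, then some birational map between geometrically reduced curves in $\PP^3$ satisfies {\upshape(}c{\upshape)} but not {\upshape(}b{\upshape)}.
\end{Ex}

Our second theorem concerns maps of the whole space. We call a birational map $\psi$ of $\PP^N$ a \emph{degeneration from $G_N$} if there is a $g\in G_N(\FF(t))$ whose components $g_i\in\FF(t,z)$ have no pole along $t=0$ and satisfy $g_i|_{t=0}=\psi_i$.

\begin{theorem}\label{thm:limit}
Let $\FF$ be any field, $\varphi$ a birational map of $\PP^n$, and $N\geq n+2$. Then $\varphi\times\id=(\varphi_1,\ldots,\varphi_n,z_{n+1},\ldots,z_N)$ is a degeneration from $G_N$ if and only if each $\varphi_i$ has an SBR and one of the following two conditions holds: {\upshape(}i{\upshape)} $N$ is even; {\upshape(}ii{\upshape)} $\Jac\varphi=c\,(v_1\cdots v_r)^2$ for some $c\in\FF^\times$ and some $v_1,\ldots,v_r\in\FF(z_1,\ldots,z_n)$ having SBRs.
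\end{theorem}

Thus there is no restriction at all when $\chr(\FF)\neq2$ and $N$ is even. In characteristic two, realizability enters twice, and the polynomial shown in \cite{GMT13} to have no symmetric determinantal representation separates its two roles.

\begin{Ex}\label{ex:second}
If $\chr(\FF)=2$, $N\geq6$, and $\varphi=(z_1,z_2,z_3,(z_1z_2+z_3)^2z_4)$, then $\varphi\times\id$ is a degeneration from $G_N$ if and only if $N$ is even, although every $\varphi_i$ has an SBR and $\Jac\varphi$ is a square.
\end{Ex}

The same obstruction decides membership in $G_N(\FF)$ for monomial maps.

\begin{theorem}\label{thm:monomial}
Suppose $\chr(\FF)=2$. Then:
\begin{itemize}
\item[$($a$)$] The monomial map with exponent matrix $A\in\GL_N(\ZZ)$ belongs to $G_N(\FF)$ if and only if $A$ is congruent modulo $2$ to the exponent matrix of a permutation of $z_0,\ldots,z_N$.
\item[$($b$)$] If $N\geq3$, then neither $(z_1,z_1z_2,z_3,\ldots,z_N)$ nor $(z_1+z_2z_3,z_2,\ldots,z_N)$ belongs to $G_N(\FF)$.
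\end{itemize}
\end{theorem}

The realization theory behind these statements originates with Bessmertny{\u\i} \cite{Bes02}; see also \cite{SW21}. It was extended to arbitrary fields by Elsinger, Orzel, and Welters \cite{EOW25}, and a second proof, using partial derivatives, was given by Sinha Babu and Welters \cite{SBW26}. We use the scalar case of their theorem (see \cite[Theorem 1.1]{EOW25} and \cite[Theorem 1 and Lemma 2]{SBW26}).

\begin{theorem}\label{thm:EOW}
A function $f\in\FF(z)$ has an SBR if and only if it is an $\FF$-linear combination of functions $q^2$ and $z_iq^2$ with $q\in\FF(z)$. A function $f\in\FF(z_0,z)$ has an hSBR if and only if it is homogeneous of degree one and $f(1,z)$ has an SBR.
\end{theorem}

The other motivation for our question is the Noether--Castelnuovo theorem, which says that $G_2(\FF)$ is the whole plane Cremona group when $\FF$ is algebraically closed. This fails in higher dimensions, because elements of $G_N(\FF)$ contract only rational hypersurfaces (see \cite{Pan99,BH15}). Theorem \ref{thm:main} says that, under its hypotheses, the factorization is restored in codimension two and that realizability is the only obstruction.

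The closest earlier result is due to Mella and Polastri \cite{MP09} (see also \cite{CCMRZ}): over an algebraically closed field, two birational embeddings of a variety in codimension at least two differ by some Cremona transformation. This is false in codimension one \cite{MP12}, so the bound $d\leq N-2$ in Theorem \ref{thm:main} cannot be dropped. Mella \cite{Mel22} extended the result to reducible varieties and showed that the group generated by the de Jonqui\`eres transformations suffices. Those generators have unbounded degree, and they can contract non-rational hypersurfaces. For irreducible varieties over perfect fields of characteristic not two, Theorem \ref{thm:main} replaces all the nonlinear ones by the single map $\sigma$. Example \ref{ex:tau} shows that this is impossible in characteristic two.

The group $G_N(\FF)$ was studied by Blanc and Hed\'en \cite{BH15}. For $\chr(\FF)\neq2$ they determined its monomial elements and showed that it contains the tame automorphisms. For odd $N$ they showed that its elements have square Jacobian up to a constant, and condition (ii) of Theorem \ref{thm:limit} refines this obstruction. They left open the description of the monomial elements in characteristic two, and the membership of $(z_1+z_2z_3,z_2,\ldots,z_N)$ in that case \cite[Sec.\ 1 and Remark 4.4]{BH15}. Theorem \ref{thm:monomial} settles both. In characteristic two it also gives a negative answer to their question whether, for even $N\geq4$, the group contains every map that contracts only rational hypersurfaces.

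Two ideas in our proofs are borrowed. Replacing one coordinate at a time is the strategy of \cite{MP09} and of the affine embedding theorems in \cite{Kal91,Sri91}. Obtaining products from sums and inverses is Hua's identity \cite{Hua49}. The remaining difficulty is to divide by an arbitrary function when there is no spare register in which to invert it, and this is the purpose of Lemmas \ref{lem:exchange} and \ref{lem:valuation}.

The paper is organized as follows. In Sec.\ \ref{sec:algebra}, we develop the algebra of reversible operations and prove the implication (c)$\Rightarrow$(a) of Theorem \ref{thm:main} in case (i). In Sec.\ \ref{sec:obstructions}, we derive the obstructions, which give (b)$\Rightarrow$(c) and Theorem \ref{thm:monomial}. Cases (ii) and (iii) are treated in Sec.\ \ref{sec:completing}, Theorem \ref{thm:limit} in Sec.\ \ref{sec:limit}, and the examples in Sec.\ \ref{sec:examples}.

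\section{Algebra of reversible operations}\label{sec:algebra}
Let $L$ be a field extension of $\FF$. We consider two operations on tuples $a\in L^m$:
\begin{itemize}
\item[(I)] Affine change: apply an invertible affine map with coefficients in $\FF$;
\item[(II)] Inversion: replace one nonzero entry by its inverse.
\end{itemize}
We write $a\sim b$, and call $a$ and $b$ \emph{equivalent}, if finitely many of these operations lead from $a$ to $b$. An entry of a tuple equivalent to $a$ is called a \emph{coordinate} of $a$. The inverse of a nonzero coordinate is again a coordinate. We say that $a$ is \emph{generating} if $\FF(a)=L$.

\subsection{The space of realizable values}
For an $\FF$-subalgebra $R\subseteq L$, let $R^{[2]}$ be the $\FF$-span of the squares in $R$. It is a subalgebra, it is a field if $R$ is, and it equals $R$ if $\chr(\FF)\neq2$. For $a\in L^m$, put
\[
P(a)=\FF[a]^{[2]}+\sum_{i=1}^ma_i\FF[a]^{[2]},\qquad V(a)=\FF(a)^{[2]}+\sum_{i=1}^ma_i\FF(a)^{[2]}.
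\]
Then
\begin{equation}\label{eq:fractions}
V(a)=\{p/q^2:p\in P(a),\ 0\neq q\in\FF[a]\},
\end{equation}
and $V(a)$ contains the inverse $v^{-1}=v\cdot v^{-2}$ of each of its nonzero elements. Operations (I) and (II) change neither $\FF(a)$ nor $V(a)$. By Theorem \ref{thm:EOW}, $V(z)$ is the space of functions having an SBR.

If $\chr(\FF)\neq2$, then $P(a)=\FF[a]$ and $V(a)=\FF(a)$. If $\chr(\FF)=2$, then the monomials $z^\beta$, $\beta\in\{0,1\}^N$, form a basis of $\FF[z]$ over $\FF[z]^{[2]}=\FF[z_1^2,\ldots,z_N^2]$, and of $\FF(z)$ over $\FF(z)^{[2]}$. In either case $V(z)\cap\FF[z]=P(z)$.

Given a birational map $\varphi:X\dashrightarrow Y$, we identify both function fields with one field $L$ by means of $\varphi$. Statements (a)--(c) of Theorem \ref{thm:main} are unaffected by linear changes of coordinates on either side. We may therefore assume that the generic points of $X$ and $Y$ are $[1:a]$ and $[1:b]$, where $a,b\in L^N$ are generating.

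\begin{lemma}\label{lem:dictionary}
With this notation:
\begin{itemize}
\item[$($a$)$] $\varphi$ has an hSBR if and only if $\lambda V(b)\subseteq V(a)$ for some $\lambda\in L^\times$.
\item[$($b$)$] If $a\sim b$, then $\varphi$ is standard. In particular, every tuple equivalent to $z$ defines an element of $G_N(\FF)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a): By \eqref{eq:fractions}, each element of $V(a)$ is the value at $a$ of some $f\in V(z)$ that is regular at $a$. Conversely, let $f=p/q\in V(z)$ with $p,q\in\FF[z]$ and $q(a)\neq0$. Then $pq=q^2f\in V(z)\cap\FF[z]=P(z)$, so $f(a)\in V(a)$. Hence, by Theorem \ref{thm:EOW}, $\varphi$ has an hSBR exactly when some nonzero multiple of $(1,b)$ has all its entries in $V(a)$.

(b): Operation (I) is linear, so it suffices to treat the inversion of $a_1\neq0$. If $a_1\in\FF$, a translation has the same effect. Otherwise, translate the zero entries to $1$, to be translated back at the end. Let $\tau$ replace the first entry $s$ by $1-s$. Then $\tau\sigma\tau\sigma\tau$ fixes the other entries and acts on the first by
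\[
a_1\mapsto1-a_1\mapsto\frac{1}{1-a_1}\mapsto\frac{-a_1}{1-a_1}\mapsto1-\frac1{a_1}\mapsto\frac1{a_1},
\]
and no zero entry occurs. (This word is taken from \cite[Example 4.1]{BH15}.)
\end{proof}

Part (a) already proves the last sentence of Theorem \ref{thm:main}, since $V(a)=V(b)=L$ if $\chr(\FF)\neq2$.

\subsection{Sums and products}
For $w\in L^m$, let
\[
S(w)=\{f\in L:(w,u)\sim(w,u+f)\text{ for all }u\in L\},
\]
and let $B(w)$ be the $\FF$-algebra generated by the squares of all coordinates of $w$. Then $\FF[w]^{[2]}\subseteq B(w)$; for $\chr(\FF)\neq2$ this follows from $2w_i=(w_i+1)^2-w_i^2-1$.

\begin{lemma}\label{lem:hua}
Let $w\in L^m$. Then:
\begin{itemize}
\item[$($a$)$] $S(w)$ is an $\FF$-subspace containing $1$ and every coordinate of $w$.
\item[$($b$)$] If $v\neq0$ and $v,v^{-1}\in S(w)$, then $(w,u)\sim(w,v^2u)$ for all $u\in L$.
\item[$($c$)$] $S(w)$ is a $B(w)$-module. In particular, $P(w)\subseteq S(w)$.
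\end{itemize}
\end{lemma}
\begin{proof}
(a): The set $S(w)$ is an additive group containing $1$, and scaling the last entry shows that it is a subspace. If $w\sim w'$, then $(w,u)\sim(w',u)\sim(w',u+w_i')\sim(w,u+w_i')$.

(b): If $u=0$ there is nothing to prove, and if $u=v^{-1}$ we add $v-v^{-1}\in S(w)$. Otherwise every inverse in Hua's identity
\[
v^2u=v-\bigl(v^{-1}+(u^{-1}-v)^{-1}\bigr)^{-1}
\]
exists. The right side is obtained from $u$ by inversions, a change of sign, and additions of elements of $S(w)$.

(c): Let $v\neq0$ be a coordinate and $f\in S(w)$. By (a) and (b),
\[
(w,u)\sim(w,v^{-2}u)\sim(w,v^{-2}u+f)\sim(w,u+v^2f).\qedhere
\]
\end{proof}

\subsection{Exchanging one entry}
Lemma \ref{lem:hua} allows polynomial corrections. The next lemma reduces a rational exchange to polynomial ones by first absorbing all denominators into the entry to be exchanged.

\begin{lemma}\label{lem:exchange}
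Suppose $(w,u)$ and $(w,u')$ are generating, $L$ is algebraic over $\FF(w)$, and $V(w,u)=V(w,u')$. Then $(w,u,0)\sim(w,u',0)$.
\end{lemma}
\begin{proof}
After translations we may assume $u,u'\neq0$. Let $0\neq q\in\FF[w]$, and put $\tilde u=u/q^4$ and $\tilde u'=u'/q^4$. By Lemma \ref{lem:hua},
\[
(w,u,0)\sim(w,u,q^2)\sim(w,\tilde u,q^2)\sim(w,\tilde u,0),
\]
and likewise $(w,u',0)\sim(w,\tilde u',0)$. We claim that $\tilde u'\in P(w,\tilde u)$ whenever $q$ is a multiple of a suitable nonzero element of $\FF[w]$.

Since $L=\FF(w)[u]$, we can write $u^{-1}=\sum_{j\geq0}\gamma_ju^j$ with $\gamma_j\in\FF(w)$. If all $q\gamma_j$ lie in $\FF[w]$, then
\[
q^{-1}=\sum_{j\geq0}\gamma_jq^{4j+3}\tilde u^{\,j+1}\in\FF[w,\tilde u],
\]
so that $\FF[w,\tilde u]=\FF[w,q^{-1},u]$. Next, $u'\in V(w,u)$ is an $\FF$-linear combination of terms $h^2$, $h^2w_i$, and $h^2u$, involving finitely many $h\in\FF(w)[u]$. If $q$ also clears the denominators of the coefficients of these $h$, then they lie in $\FF[w,\tilde u]$. Now $\tilde u'$ is the same combination of the terms $(h/q^2)^2$, $(h/q^2)^2w_i$, and $h^2\tilde u$, which proves the claim.

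By symmetry, we can choose $q$ so that also $\tilde u\in P(w,\tilde u')$. Then Lemma \ref{lem:hua}(c) gives $(w,\tilde u,0)\sim(w,\tilde u,\tilde u')\sim(w,0,\tilde u')\sim(w,\tilde u',0)$.
\end{proof}

\subsection{Chains of exchanges}
For the rest of this section, $L$ is finitely generated and separable over $\FF$, of transcendence degree $d$, and $K=L^{[2]}$. We recall some facts about the differential $\dd:L\to\Omega=\Omega_{L/\FF}$ (see \cite[\S\S25--26]{Mat86}). The $L$-space $\Omega$ has dimension $d$. The differentials of the entries of a tuple $w$ span $\Omega$ if and only if $L$ is finite and separable over $\FF(w)$, and in this case we call $w$ \emph{separating}. Every generating tuple therefore has $d$ entries that form a separating tuple. Finally, $\ker\dd=K$ if $\chr(\FF)=2$.

Finite fields need a separate argument.

\begin{lemma}\label{lem:finite}
If $L$ is finite and $m\geq2$, then all generating tuples in $L^m$ are equivalent.
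\end{lemma}
\begin{proof}
Let $(w,u)$ be generating. Put $E=\FF[w]=P(w)$, $q=|\FF|$, and $s=[E:\FF]$. Let $L'\supseteq\FF$ be the subfield with $[L:L']=\ell$, where $\ell$ is a prime. If $u+e\in L'$ for some $e\in E$, then $E\not\subseteq L'$. Hence $\ell$ divides $s$, and these $e$ form a coset of $E\cap L'$, which has $q^{s/\ell}$ elements. As $\sum_{\ell\mid s}q^{s/\ell}<q^s$, some $u+e$ generates $L$ over $\FF$.

By Lemma \ref{lem:hua}(c), every generating tuple is thus equivalent to one having an entry $u$ with $P(u)=L$, and its other entries can then be changed at will. Two such tuples, with entries $u$ and $u'$, are both equivalent to $(u,u',0,\ldots,0)$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $L$ be infinite and $m\geq d+1$. Let $a,b\in L^m$ be generating, with $V(a)=V(b)=V$, and ordered so that $(a_2,\ldots,a_m)$ and $(b_2,\ldots,b_m)$ are separating. Call $c\in L^m$ a frame if it is generating and $V(c)=V$. Then:
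\begin{itemize}
\item[$($a$)$] There is a finite sequence of frames from $a$ to $b$ in which any two consecutive frames agree in $m-1$ positions whose entries form a separating tuple.
\item[$($b$)$] If $(a_2,\ldots,a_m)$ and $(b_2,\ldots,b_m)$ are generating, and $(a_3,\ldots,a_m)$ and $(b_3,\ldots,b_m)$ are separating, then these common tuples can be taken to be generating.
\item[$($c$)$] Every $\lambda\in V\setminus K$ is an entry of a frame.
\end{itemize}
\end{lemma}
\begin{proof}
For a finite set $T\subset V$, let $\delta(T)$ be the codimension in $\Omega$ of the $L$-span of $\dd T$, and let $\epsilon(T)$ be the codimension in $V$ of the $K$-span of $T\cup\{1\}$. Let $U$ consist of the entries of $a$ and $b$, together with $\lambda$ in part (c). We choose $c_1,\ldots,c_m\in V$ successively so that, for every $T\subseteq U\cup\{c_1,\ldots,c_{j-1}\}$:
\begin{enumerate}
\item[(1)] adjoining $c_j$ to $T$ lowers $\delta(T)$ if $\delta(T)>0$;
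\item[(2)] adjoining $c_j$ to $T$ lowers $\epsilon(T)$ if $\epsilon(T)>0$;
\item[(3)] $\FF(T,c_j)=L$ if $\delta(T)=0$.
\end{enumerate}
These conditions ask $c_j$ to avoid finitely many proper subgroups of $V$. For (3) these are the groups $V\cap E$, where $E\neq L$ is one of the finitely many intermediate fields of $L/\FF(T)$. In the three cases, the subgroup is a subspace of $V$ over the field $\ker\dd$, $K$, or $E^{[2]}$, respectively. These fields are infinite, so all the subgroups have infinite index. A group is never a union of finitely many subgroups of infinite index \cite{Neu54}, so the choice is possible.

Now adjoin any $r$ of the $c_j$ to a set $T\subseteq U$. The result is separating if $r\geq\delta(T)$, it is generating if $r>\delta(T)$, and together with $1$ it spans $V$ if $r\geq\epsilon(T)$.

For $1\leq j\leq m$, the set $T_j=\{a_{j+1},\ldots,a_m\}$ has $\delta(T_j)\leq j-1$ and $\epsilon(T_j)\leq j$. Hence $(c_1,\ldots,c_j,a_{j+1},\ldots,a_m)$ is a frame, and the tuple
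\[
w^{(j)}=(c_1,\ldots,c_{j-1},a_{j+1},\ldots,a_m),
\]
which it shares with its predecessor, is separating. This joins $a$ to $(c_1,\ldots,c_m)$, and $b$ is treated in the same way, which proves (a). In (b), $w^{(1)}$ is generating by hypothesis, and for $j\geq2$ the tuple $w^{(j)}$ is generating because $\delta(T_j)\leq j-2$. In (c), we must have $\chr(\FF)=2$ and $\dd\lambda\neq0$. Thus $\delta(\{\lambda\})=d-1<m-1$ and $\epsilon(\{\lambda\})\leq m-1$, so $(\lambda,c_1,\ldots,c_{m-1})$ is a frame.
\end{proof}

\begin{theorem}\label{thm:spare}
If $m\geq d+1$ and $a,b\in L^m$ are generating with $V(a)=V(b)$, then $(a,0)\sim(b,0)$.
\end{theorem}
\begin{proof}
If $L$ is finite, use Lemma \ref{lem:finite}. Otherwise, reorder the entries and apply Lemma \ref{lem:exchange} to each step of the sequence in Lemma \ref{lem:chain}(a).
\end{proof}

\subsection{On the proof of Theorem \ref{thm:main}}\label{sec:casei}
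\begin{proof}[Proof of {\upshape(}c{\upshape)}$\Rightarrow${\upshape(}a{\upshape)} in case {\upshape(}i{\upshape)}]
As $X$ is geometrically reduced, $L$ is separable over $\FF$. We choose the linear coordinates so that $a_N=b_N=0$. Lemma \ref{lem:dictionary}(a), applied to $\varphi$ and to $\varphi^{-1}$, shows that $V(a)$ and $V(b)$ have the same dimension over $K$, and hence that $\lambda V(b)=V(a)$ for some $\lambda\in L^\times$. If $\lambda\in K$, then $a\sim b$ by Theorem \ref{thm:spare}, and we are done by Lemma \ref{lem:dictionary}(b).

Otherwise $\lambda\in V(a)\setminus K$, and $L$ is infinite since $K\neq L$. Lemma \ref{lem:chain}(c), with $m=N-1$, gives a generating tuple $c=(\lambda,c_2,\ldots,c_N)$ with $V(c)=V(a)$ and $c_N=0$. Interchanging the first two homogeneous coordinates sends $[1:c]$ to $[1:c']$, where
\[
c'=(1/\lambda,c_2/\lambda,\ldots,c_N/\lambda),\qquad V(c')=\lambda^{-1}V(c)=V(b).
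\]
By Theorem \ref{thm:spare}, $a\sim c$ and $c'\sim b$. Therefore $\varphi$ is standard.
\end{proof}

\section{SBR obstructions in the Cremona group}\label{sec:obstructions}
Let $\Delta(z)$ be the subgroup of $\FF(z)^\times$ consisting of the products $c\,(v_1\cdots v_r)^2$ with $c\in\FF^\times$ and $0\neq v_i\in V(z)$.

\begin{lemma}\label{lem:obstruction}
Let $g\in G_N(\FF)$. Then:
\begin{itemize}
\item[$($a$)$] There is a $\lambda\in\FF(z)^\times$ such that
\begin{equation}\label{eq:obstruction}
\lambda,\lambda g_1,\ldots,\lambda g_N\in V(z)\qquad\text{and}\qquad\lambda^{N+1}\Jac g\in\Delta(z).
\end{equation}
\item[$($b$)$] If the $g_i$ are regular and $\Jac g$ is a unit at a {\upshape(}not necessarily closed{\upshape)} point $\xi$ of the affine chart, then $\mu,\mu g_1,\ldots,\mu g_N\in V(z)$ for some $\mu$ that is a unit at $\xi$.
\end{itemize}
\end{lemma}
\begin{proof}
(a): For $v=(v_0,\ldots,v_N)$, let $W(v)$ be the determinant with rows $(v_i,\partial_1v_i,\ldots,\partial_Nv_i)$. Column operations give $W(\lambda,\lambda g_1,\ldots,\lambda g_N)=\lambda^{N+1}\Jac g$. Start with $v=(1,z)$, for which $W=1$, and apply a word representing $g$. A linear map keeps the entries in $V(z)$ and multiplies $W$ by a nonzero constant. Inverting all entries also keeps them in $V(z)$, and it multiplies $W$ by $(-1)^N(v_0\cdots v_N)^{-2}$.

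(b): If $\chr(\FF)\neq2$, take $\mu=1$. Otherwise, multiply $\lambda$ by an element of $\FF(z)^{[2]}$ to obtain a product $\mu$ of pairwise non-associate irreducible polynomials $p$ with $\dd p\neq0$. The functions $\mu$ and $\mu g_i$ lie in $V(z)$, so they are annihilated by every $\partial_j\partial_k$. Hence
\[
\partial_j\mu\,\partial_kg_i+\partial_k\mu\,\partial_jg_i=\mu\,\partial_j\partial_kg_i,
\]
which shows that $(\dd\mu/\mu)\wedge\dd g_i$ is regular at $\xi$ for every $i$. Since the $\dd g_i$ are a basis of the $1$-forms at $\xi$ and $N\geq2$, the form $\dd\mu/\mu=\sum_p\dd p/p$ is regular at $\xi$. It has a pole along each hypersurface $p=0$, because $p$ does not divide its nonzero partial derivatives. Thus no $p$ vanishes at $\xi$.
\end{proof}

\begin{proof}[Proof of {\upshape(}a{\upshape)}$\Rightarrow${\upshape(}b{\upshape)}$\Rightarrow${\upshape(}c{\upshape)} in Theorem \ref{thm:main}]
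The first implication holds because $\sigma$ is an automorphism of the complement of the coordinate hyperplanes. For the second, let $g\in G_N(\FF)$ be as in (b). Apply Lemma \ref{lem:obstruction}(b) to $g$ at the generic point of $X$ and to $g^{-1}$ at the generic point of $Y$, and homogenize using Theorem \ref{thm:EOW}.
\end{proof}

These two implications use neither the bound on $d$ nor conditions (i)--(iii).

If $\chr(\FF)=2$, define the \emph{support} of $f\in\FF(z)$ to be the set of $\beta\in(\ZZ/2)^N$ for which $z^\beta$ occurs in the expansion of $f$ over $\FF(z)^{[2]}$. Multiplication by a monomial translates the support. Moreover, $f\in V(z)$ if and only if its support lies in $\Sigma=\{e_0,e_1,\ldots,e_N\}$, where $e_0=0$ and $e_1,\ldots,e_N$ is the standard basis. For distinct $i,j\geq1$, only $\beta=0$ satisfies $\beta,\beta+e_i,\beta+e_j\in\Sigma$. Hence, for such $i,j$,
\begin{equation}\label{eq:twovariables}
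\lambda,\lambda z_i,\lambda z_j\in V(z)\quad\Longrightarrow\quad\lambda\in\FF(z)^{[2]}.
\end{equation}
This implication is trivially true in the other characteristics as well.

\begin{proof}[Proof of Theorem \ref{thm:monomial}]
(a): Let $\alpha_1,\ldots,\alpha_N$ be the rows of $A$, put $\alpha_0=0$, and suppose $(z^{\alpha_1},\ldots,z^{\alpha_N})\in G_N(\FF)$. Take $\lambda$ as in \eqref{eq:obstruction} and $\beta$ in its support. Modulo $2$, the $N+1$ vectors $\beta+\alpha_i$ are distinct and lie in $\Sigma$. Thus $\alpha_i\equiv e_{s(i)}-e_{s(0)}$ for a permutation $s$ of $\{0,\ldots,N\}$, as required.

For the converse, we may compose with a permutation and assume $A\equiv I\pmod 2$. By Lemma \ref{lem:hua}(b) and operation (II), the row operations $\alpha_i\mapsto\alpha_i\pm2\alpha_j$ (for $j\neq i$) and $\alpha_i\mapsto-\alpha_i$ preserve the equivalence class of $(z^{\alpha_1},\ldots,z^{\alpha_N})$. Given an odd integer and a nonzero even one, we can decrease the larger absolute value by adding or subtracting twice the other integer. These row operations therefore make $A$ upper triangular, one column at a time. The diagonal entries are then $\pm1$ and the others are even, so further operations give $I$. Now apply Lemma \ref{lem:dictionary}(b).

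(b): If the first map were in $G_N(\FF)$, then \eqref{eq:obstruction} and \eqref{eq:twovariables}, applied to $z_1,z_3$, would give $z_1z_2\in V(z)$. For the second map, using $z_2,z_3$, they would give $z_1+z_2z_3\in V(z)$. Neither function has its support in $\Sigma$.
\end{proof}

\section{Completing the proof of Theorem \ref{thm:main}}\label{sec:completing}
In this section $\FF$ is perfect, $L$ is a finitely generated extension of transcendence degree $d$, and $K=L^{[2]}$. Thus $L$ is separable over $\FF$, and in characteristic two we have $K=L^2$ and $[L:K]=2^d$. We assume that
\begin{equation}\label{eq:range}
N\geq d+2,\qquad\text{and}\qquad N>2^{d-1}\ \text{ if }\chr(\FF)=2.
\end{equation}
There is no longer a zero entry available, so we try to create one. The first step is to make one entry redundant.

\begin{lemma}\label{lem:projection}
If $L$ is infinite, then every generating tuple in $L^N$ is equivalent to a tuple $a$ such that $(a_2,\ldots,a_N)$ is generating and $(a_3,\ldots,a_N)$ is separating. If $\dim_KV(a)\leq N$, then we can also arrange that $a_1\in V(a_2,\ldots,a_N)$.
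\end{lemma}
\begin{proof}
Order the given tuple $a$ so that $(a_3,\ldots,a_N)$ is separating. If $\dim_KV(a)\leq N$, we can arrange at the same time that
\[
a_1=\kappa a_2+r,\qquad\kappa\in K,\quad r\in K+Ka_3+\cdots+Ka_N.
\]
Indeed, this is automatic if $\chr(\FF)\neq2$. If $\chr(\FF)=2$, we first take for $a_1$ an entry that occurs in a $K$-linear relation among $1,a_1,\ldots,a_N$. The differentials of the other entries then still span $\Omega$.

The field $L$ is finite and separable over $\FF(a_3,\ldots,a_N)$, and the ring $\FF[a_3,\ldots,a_N]$ is infinite. By the primitive element theorem, $a_2'=a_2+q^2a_1$ generates this extension for all but finitely many $q$ in that ring. Lemma \ref{lem:hua}(c) allows us to replace $a_2$ by $a_2'$. For the last assertion, note that $(1+\kappa q^2)a_1=\kappa a_2'+r$, and choose $q$ so that also $1+\kappa q^2\neq0$.
\end{proof}

To erase the redundant entry we must add a rational function of the other entries. The next lemma shows that the coordinates already supply every denominator. Geometrically, a proper subvariety of a hypersurface has codimension at least two, so by induction it can be moved into a hyperplane, whose equation can then be inverted.

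\begin{lemma}\label{lem:valuation}
Assume \eqref{eq:range}. Then:
\begin{itemize}
\item[$($a$)$] If $w\in L^{N-1}$ is generating, then $V(w)\subseteq S(w)$.
\item[$($b$)$] If $a\in L^N$ is generating and $\dim_KV(a)\leq N$, then $a$ is equivalent to a tuple with a zero entry.
\end{itemize}
\end{lemma}
\begin{proof}
We prove both statements, for all $L$ and $N$, by induction on $d$. For given $L$ and $N$, statement (b) follows from Lemma \ref{lem:finite} if $L$ is finite, and from (a) and Lemma \ref{lem:projection} otherwise. So it suffices to prove (a), assuming (b) in smaller transcendence degree.

We claim that no valuation ring $\mathcal{O}\neq L$ of $L$ contains $B(w)$. Suppose one does, and let $\mathfrak m$ be its maximal ideal. Since $\mathcal O$ is integrally closed, it contains every coordinate of $w$. Coordinates can be inverted, so
\begin{equation}\label{eq:units}
\text{every nonzero coordinate of $w$ is a unit of $\mathcal O$.}
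\end{equation}
We also observe that $\mathfrak m\cap\FF[c]\neq0$ for every generating tuple $c$ with entries in $\mathcal O$, since otherwise $\mathcal O$ would contain $\FF(c)=L$.

Let $\bar w$ be the reduction of $w$ modulo $\mathfrak m$. By this observation, $\FF(\bar w)$ has transcendence degree $d'<d$. If $d=0$, this is already a contradiction. If $d\geq1$, then $N-1\geq d'+2$, and in characteristic two
\[
N-1\geq2^{d-1}\geq2^{d'}=[\FF(\bar w):\FF(\bar w)^{[2]}].
\]
So, in every characteristic, (b) applies to the $(N-1)$-tuple $\bar w$ in the field $\FF(\bar w)$. It yields a sequence of operations that takes $\bar w$ to a tuple whose last entry is zero.

Apply the same sequence to $w$. This is possible, and it commutes with reduction, because each entry that is inverted has nonzero residue. We obtain $w\sim(w',u)$ with $u\in\mathfrak m$, and $u=0$ by \eqref{eq:units}. Hence $w'$ is generating, and there is a nonzero $q\in\mathfrak m\cap\FF[w']$. But then $w\sim(w',0)\sim(w',q^2)$ by Lemma \ref{lem:hua}(c), which contradicts \eqref{eq:units}. This proves the claim.

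The integral closure of $B(w)$ in $L$ is the intersection of the valuation rings of $L$ that contain it \cite[Theorem 10.4]{Mat86}. So $L$ is integral over $B(w)$, and therefore $B(w)$ is a field. In particular, it contains $q^{-2}$ for every nonzero $q\in\FF[w]$. Statement (a) now follows from \eqref{eq:fractions} and Lemma \ref{lem:hua}(c).
\end{proof}

\begin{theorem}\label{thm:nospare}
Assume \eqref{eq:range}. If $a,b\in L^N$ are generating and $V(a)=V(b)$, then $a\sim b$.
\end{theorem}
\begin{proof}
Put $V=V(a)$. If $\dim_KV\leq N$, apply Lemma \ref{lem:valuation}(b) to both tuples and then use Theorem \ref{thm:spare}.

Now suppose $\dim_KV=N+1$, so that $\chr(\FF)=2$ and $L$ is infinite. By Lemmas \ref{lem:projection} and \ref{lem:chain}(b), it suffices to treat $a=(w,u)$ and $b=(w,u')$ with $w$ generating. Then $\dim_KV(w)=N$, and
\[
u'=h^2u+f\qquad\text{for some }h\in L^\times,\ f\in V(w).
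\]
Since $2N>2^d=[L:K]$, the $K$-spaces $V(w)$ and $hV(w)$ intersect nontrivially. Hence $h=v_1/v_2$ with $v_1,v_2\in V(w)$ nonzero. By Lemma \ref{lem:valuation}(a), the elements $v_1^{\pm1}$, $v_2^{\pm1}$, and $f$ lie in $S(w)$. Lemma \ref{lem:hua}(b) now gives $(w,u)\sim(w,h^2u)\sim(w,u')$.
\end{proof}

\begin{proof}[Proof of {\upshape(}c{\upshape)}$\Rightarrow${\upshape(}a{\upshape)} in cases {\upshape(}ii{\upshape)} and {\upshape(}iii{\upshape)}]
As in Sec.\ \ref{sec:casei}, we have $\lambda V(b)=V(a)$ for some $\lambda\in L^\times$. If $\lambda\in K$, then $a\sim b$ by Theorem \ref{thm:nospare}. Otherwise, Lemma \ref{lem:chain}(c), with $m=N$, gives a generating tuple $c=(\lambda,c_2,\ldots,c_N)$ with $V(c)=V(a)$. With $c'$ defined as before, Theorem \ref{thm:nospare} gives $a\sim c$ and $c'\sim b$. In both cases $\varphi$ is standard, and the proof of Theorem \ref{thm:main} is complete.
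\end{proof}

\section{Degenerations and the proof of Theorem \ref{thm:limit}}\label{sec:limit}
In this section $\FF$ is arbitrary. Write $z=(x,y)$, where $x=(z_1,\ldots,z_n)$ and $y=(y_1,\ldots,y_k)$ with $k=N-n\geq2$. Put $L=\FF(x)$ and $K=L^{[2]}$, and let $Z$ be the subspace $y=0$. Condition (ii) of Theorem \ref{thm:limit} says that $\Jac\varphi\in\Delta(x)$.

Let $\mathcal D$ be the group of all $g\in G_N(\FF)$ that fix the generic point of $Z$ and are local isomorphisms there. For $g\in\mathcal D$, let $g_Z$ be the induced map of $Z$, and let $C_g\in\GL_k(L)$ be the restriction to $Z$ of $[\partial_jg_i]_{i,j>n}$. Then
\begin{equation}\label{eq:normal}
(\Jac g)|_Z=\Jac(g_Z)\det C_g.
\end{equation}
Put $\rho(x,y)=(x,ty)$. The map $\rho^{-1}g\rho\in G_N(\FF(t))$ reduces at $t=0$ to $\bar g=(g_Z(x),C_g(x)y)$. Thus $\bar g$ is a degeneration from $G_N$, and by the chain rule $g\mapsto\bar g$ is a homomorphism. Theorem \ref{thm:spare} lets us prescribe $g_Z$, and the next lemma lets us correct $C_g$.

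\begin{lemma}\label{lem:normal}
If $C\in\GL_k(K)$ and $\det C\in\Delta(x)$, then $C=C_h$ for some $h\in\mathcal D$ with $h_Z=\id$.
\end{lemma}
\begin{proof}
The matrices $C_h$ with $h_Z=\id$ form a group $H$ containing $\GL_k(\FF)$. Let $r\in\FF[x]^{[2]}$ and $0\neq p\in P(x)$. By Lemmas \ref{lem:hua} and \ref{lem:dictionary}(b), the maps
\[
y_1\mapsto y_1+ry_2\qquad\text{and}\qquad y_1\mapsto(y_2+p)^2y_1,
\]
which fix the other variables, belong to $G_N(\FF)$. For the second map we use that $y_2+p$ is a coordinate of $(x,y_2,\ldots,y_k)$. Both maps lie in $\mathcal D$, so $H$ contains the elementary matrix $E_{12}(r)$ and the matrix $\operatorname{diag}(p^2,1,\ldots,1)$. Taking $p=q^2$ with $0\neq q\in\FF[x]$ and conjugating, we find $E_{12}(r/q^4)\in H$. Every element of $K$ has the form $r/q^4$, so $H\supseteq\operatorname{SL}_k(K)$. Finally, by \eqref{eq:fractions}, $\Delta(x)$ is generated by $\FF^\times$ and the elements $p^2$.
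\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We first prove sufficiency. By hypothesis $V(\varphi)\subseteq V(x)$. Both $\varphi$ and $x$ are algebraically independent generators of $L$, so these spaces have the same dimension over $K$ and are equal. Partial derivatives of elements of $V(x)$ lie in $K$, so $\Jac\varphi\in K^\times$. Put $\lambda=\Jac\varphi$ if $N$ is even, and $\lambda=1$ if $N$ is odd. In both cases
\[
\lambda\in K^\times\qquad\text{and}\qquad\lambda^{N+1}\Jac\varphi\in\Delta(x).
\]
Let $\pi$ interchange the homogeneous coordinates $z_0$ and $z_{n+1}$, so that $\Jac\pi=\pm y_1^{-N-1}$. Theorem \ref{thm:spare}, with $m=n+1$, gives the two equivalences in
\[
(x,0,\mathbf 0)\sim(x,\lambda,\mathbf 0)\overset{\pi}{\longmapsto}(x/\lambda,1/\lambda,\mathbf 0)\sim(\varphi,0,\mathbf 0),
\]
where $\mathbf 0$ stands for $k-1\geq1$ zeros. Let $g',g''\in G_N(\FF)$ be obtained by applying these two sequences of operations to $z$. Then $g=g''\pi g'$ lies in $\mathcal D$, and $g_Z=\varphi$.

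Every tuple in the two sequences has its entries in $V(x)$. Each operation therefore contributes to $(\Jac g)|_Z$ either a constant or a factor $-v^{-2}$ with $v\in V(x)$, while $\pi$ contributes $\pm\lambda^{-N-1}$. It follows from \eqref{eq:normal} that $\det C_g\in\Delta(x)$.

Next we check that $C_g$ has entries in $K$, which needs proof only in characteristic two. Let $\nu=g'_{n+1}$, so that $\nu|_Z=\lambda$. Regarding maps as tuples in $\FF(z)^N$, we have $V(g)=V(\pi g')=\nu^{-1}V(z)$. Hence $\partial_j(\nu g_i)\in\FF(z)^{[2]}$. This function is regular along $Z$, so its restriction to $Z$ lies in $K$. For $i,j>n$ we have $g_i|_Z=0$, so the restriction equals $\lambda\,(\partial_jg_i)|_Z$. Thus $C_g\in\GL_k(K)$. Lemma \ref{lem:normal} now gives an $h\in\mathcal D$ with $h_Z=\id$ and $C_h=C_g^{-1}$, and then $\overline{gh}=\varphi\times\id$.

We now prove necessity. Let $g\in G_N(\FF(t))$ reduce to $\psi=\varphi\times\id$, and apply Lemma \ref{lem:obstruction}(a) over the field $\FF(t)$. Let $\ell:\FF(t,z)^\times\to\FF(z)^\times$ be the homomorphism that takes the lowest nonzero coefficient of the Laurent expansion at $t=0$. It sends $\FF(t)^\times$ to $\FF^\times$. By \eqref{eq:fractions}, it sends nonzero elements of the space $V(z)$ formed over $\FF(t)$ into the space $V(z)$ formed over $\FF$. Also $\ell(g_i)=\psi_i$ and $\ell(\Jac g)=\Jac\psi=\Jac\varphi$. Hence \eqref{eq:obstruction} holds for $\psi$, with some $\lambda\in\FF(z)^\times$.

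As $y_1$ and $y_2$ are components of $\psi$, \eqref{eq:twovariables} gives $\lambda\in\FF(z)^{[2]}$. Thus every $\varphi_i$ lies in $V(z)$. If $N$ is odd, then $\lambda^{N+1}\in\Delta(z)$, and so $\Jac\varphi\in\Delta(z)$. Finally, take lowest coefficients in $y_k,\ldots,y_1$ successively, as we did for $t$. This gives $\varphi_i\in V(x)$ and, for odd $N$, $\Jac\varphi\in\Delta(x)$.
\end{proof}

\section{Justifying Examples \ref{ex:curves}--\ref{ex:second}}\label{sec:examples}

\begin{proof}[Proof of Examples \ref{ex:curves}--\ref{ex:tau}]
For a curve over a perfect field we have $[L:K]\leq2$, so $V(a)=L$ for every generating tuple $a$. Example \ref{ex:curves} therefore follows from Lemma \ref{lem:dictionary}(a) and cases (ii) and (iii) of Theorem \ref{thm:main}.

Example \ref{ex:pan} is an instance of case (i). The map displayed there contracts the non-rational cone $q=0$ to a point, so it is not in $G_3(\mathbb C)$.

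In Example \ref{ex:tau}, an hSBR would give a $\lambda\neq0$ with $\lambda,\lambda z_2,\lambda z_3,\lambda(z_1+z_2z_3)\in V(z_1,z_2,z_3)$. By \eqref{eq:twovariables}, $z_1+z_2z_3$ would then lie in this space, which it does not. The implication (a)$\Rightarrow$(c), proved in Sec.\ \ref{sec:obstructions} for every $N$, shows that the map is not standard.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:sharp}]
Let $L=\FF(s,r)$, where $s=(s_1,\ldots,s_{d-1})$ and $r$ are indeterminates. Since $N<2^{d-1}$, there are distinct nonconstant multilinear monomials $m_1,\ldots,m_N$ in $s$ with $m_i=s_i$ for $i<d$. The tuples
\[
a=(m_1,\ldots,m_{N-2},m_{N-1},m_N+r),\qquad b=(m_1,\ldots,m_{N-2},r^2m_{N-1},m_N+r)
\]
are generating and satisfy $V(a)=V(b)$. So they define a birational map that satisfies (c).

Let $\mathcal O$ be the local ring of $\FF(s)[r]$ at $r=0$. Call $v\in\mathcal O^{N+1}$ \emph{free} if the residues of its entries are linearly independent over $\FF(s)^{[2]}$. The entries of a free vector are units. Invertible linear maps over $\FF$ preserve freeness, and so does inversion of all entries, since $v_i^{-1}=v_i^{-2}v_i$. As $(1,a)$ is free, every element of $G_N(\FF)$ sends $[1:a]$ to a point with a free representative. The point $[1:b]$ has no such representative, because $r^2m_{N-1}$ is not a unit. Hence (b) fails.
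\end{proof}

\begin{proof}[Proof of Example \ref{ex:imperfect}]
Put $u_i=z_i^p-\alpha_i$, and let $\xi$ be the closed point $u_1=u_2=u_3=0$. Its residue field $E$ has degree $p^3$ over $\FF$ and satisfies $E^p\subseteq\FF$, so it cannot be generated by two elements. The functions $u_1-z_1u_3$, $u_2-z_2u_3$, and $u_3$ generate the maximal ideal at $\xi$. Near $\xi$, the first two therefore cut out a curve $X$ whose local ring $\mathcal O$ at $\xi$ is a discrete valuation ring with uniformizer $u_3$. On $X$ we have $u_3\,\dd z_1=u_3\,\dd z_2=0$, so $\FF(X)$ is finite and separable over $\FF(z_3)$. Thus $X$ is geometrically reduced and birational to a curve $Y$ in a coordinate plane. Statement (c) holds because $p$ is odd.

Consider the vectors $v\in\mathcal O^4$ with nonzero residue such that the ratios of the residues of their entries generate $E$. All entries of such a vector are units, since otherwise two ratios would generate $E$. This set of vectors is therefore preserved by invertible linear maps over $\FF$ and by inversion of all entries. It contains $(1,z_1,z_2,z_3)$, so no element of $G_3(\FF)$ takes $X$ into a coordinate plane. Hence (b) fails.
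\end{proof}

\begin{proof}[Proof of Example \ref{ex:second}]
Put $h=z_1z_2+z_3$. The components of $\varphi$ have SBRs, and $\Jac\varphi=h^2$. By Theorem \ref{thm:limit}, it remains to exclude an identity $h^2=c\,(v_1\cdots v_r)^2$ in which the $v_i$ have SBRs. In that event $h/(v_1\cdots v_r)$ would be algebraic over $\FF$, hence constant, and $h$ would be a product of functions having SBRs. For $f\neq0$, define
\[
\Theta(f)=\partial_1\Bigl(\frac{\partial_2\partial_3f}{f}\Bigr)+\partial_2\Bigl(\frac{\partial_1\partial_3f}{f}\Bigr)+\partial_3\Bigl(\frac{\partial_1\partial_2f}{f}\Bigr).
\]
By the product rule, $\Theta(fg)-\Theta(f)-\Theta(g)$ is the coefficient of $\dd z_1\wedge\dd z_2\wedge\dd z_3$ in $\dd\bigl(\frac{\dd f}{f}\wedge\frac{\dd g}{g}\bigr)=0$. So $\Theta$ takes products to sums. It vanishes on functions having SBRs, whose second derivatives are zero in characteristic two. But $\Theta(h)=h^{-2}\neq0$, so $h$ is not such a product.
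\end{proof}

\end{document}
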